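# On Selecting Stubborn Communities to Eradicate a Networked SIS Epidemic with Cooperative and Antagonistic Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose stubborn communities, and the constant opinions they hold, in order to eradicate an SIS epidemic on $n$ communities whose opinions scale their infection and healing rates. We show that a choice makes the set of healthy states globally asymptotically stable if and only if an explicit reproduction number $R$ is at most one. For undirected contact networks, we construct a supermodular potential that detects this threshold. It applies when opinions are cooperative, and when they are antagonistic and the stubborn communities share a prescribed nonnegative opinion. Greedy descent then eradicates the epidemic at no more than $1+\ln(2nR_{\max}^3/\varepsilon)$ times the cost of any such choice with $R\le1-\varepsilon$, where $R_{\max}$ is the reproduction number without protection. Unless P = NP, the leading term $\ln n$ is optimal, provided that the shared antagonistic opinion is not extreme. If antagonistic stubborn communities may hold different opinions, the problem has a complexity transition. On undirected contact networks with $R_{\max}\le\Lambda$, for fixed $\Lambda>100$, an eradicating choice can be found within a factor $O(\log n)$ of the smallest choice with $R\le1/(100\Lambda)$. Coming within a factor $n^{1-\gamma}$ of the smallest choice with $R\le100/\Lambda$ is NP-hard for every $\gamma>0$.

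## I. Introduction

### A. Motivation

A public health campaign can work closely with only a few communities, and must rely on them to influence the rest. She, Liu, Sundaram, and Paré [1] modeled this situation by coupling a networked SIS epidemic with opinion dynamics in which communities on opposite sides of the debate repel each other. They showed that stubborn communities can eradicate a moderately contagious virus. They left open how to select these communities optimally and how to design what they broadcast.

The question has two difficulties. First, the reproduction number does not have diminishing returns. If a network has two distant hot spots, protecting either one achieves almost nothing, while protecting both ends the epidemic. Second, under antagonism, an alarmed community protects itself but hardens the skeptics who listen to it. This work overcomes the first difficulty on undirected contact networks and determines, up to constant factors, when the second makes the problem intractable.

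### B. Literature Review

The cooperative model is due to Xuan et al. [2]. The antagonistic model [1] was recently extended to higher-order contagion in [3], and interventions in related models are studied in [4], [5]. To our knowledge, no approximation guarantee is known for selecting stubborn communities to eradicate the epidemic in these models.

Without an epidemic, the influence of a seed set is submodular in cascade models [6] and in averaging models with stubborn agents [7], [8]. These results concern total influence, which does not determine whether an epidemic survives.

Without opinions, lowering a spectral radius by removing nodes or links is NP-hard [9]. Saha et al. [10] gave $O(\log n)$-approximations that exceed the target by a factor $1+\varepsilon$. They cover closed walks of length of order $\varepsilon^{-1}\log n$, so their ratio grows as $1/\varepsilon$. Clark et al. [11] developed a submodular approach to selecting a principal submatrix with a large smallest eigenvalue. In these problems an intervention acts only where it is applied.

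The closest precedent for our potential is the excess-density function of Chandrasekaran, Chekuri, and Kulkarni [12], who reduce density deletion to submodular cover. Both constructions follow Topkis's principle that partial maximization preserves supermodularity [13]. We also use the random walk representation of opinions from [7], Wolsey's greedy analysis [14], and matrix multiplicative weights [16].

### C. Contribution

Throughout, stubborn opinions are constant in time, and a community's opinion scales all of its incoming infection rates by the same factor.

1. We give a necessary and sufficient condition for eradication on any strongly connected contact network (Theorem 1).
2. On undirected contact networks, we show that reaching a prescribed reproduction number through submodular influence is exactly a submodular cover problem (Theorem 2).
3. We obtain a greedy algorithm for cooperative opinions, and for antagonistic opinions with one shared nonnegative stubborn opinion (Theorem 3). For bounded $R_{\max}$, its ratio against plans with a fixed margin below the threshold is $\ln n+O(1)$. Except possibly for the extreme antagonistic opinion, the leading term is optimal and no polylogarithmic ratio is possible on directed contact networks, unless P = NP (Theorem 4).
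4. For antagonistic opinions chosen individually, on undirected contact networks, we locate a transition from logarithmic approximability to nearly linear inapproximability (Theorem 5). It occurs when the benchmark plan has a reproduction number of order $1/R_{\max}$.

### D. Outline of the Article

Section II presents the model, and Section III collects known results. Section IV characterizes eradication. Section V treats the selection problem. Section VI gives an example, and Section VII concludes. The proofs are in the Appendix.

### E. Notations

Let $[n]=\{1,\dots,n\}$. Inequalities between vectors are entrywise. We write $\rho(M)$ for the spectral radius, $\|M\|$ for the spectral norm, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. A set function $f$ is *supermodular* if $f(S)+f(T)\le f(S\cup T)+f(S\cap T)$ for all $S,T$, and *submodular* if $-f$ is supermodular.

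## II. Modeling and Problem Formulation

### A. Epidemic Dynamics

Community $i$ has an infected proportion $x_i\in[0,1]$ and an opinion $o_i\in[-\frac12,\frac12]$. Put $u_i=o_i+\frac12$. With contact matrix $A=[a_{ij}]$, the epidemic follows

$$\dot x_i=-D_i(u_i)x_i+(1-x_i)B_i(u_i)\sum_j a_{ij}x_j,\tag{1}$$

where

$$D_i(u)=\delta_{\min}+(\delta_i-\delta_{\min})u,\qquad B_i(u)=\beta_i-(\beta_i-\beta_{\min})u.$$

For a 0–1 matrix $A$, this is the model of [1] with $\beta_{ij}=\beta_i$ on the edges. For weighted $A$, it is the pairwise part of the model in [3].

### B. Opinion Dynamics

With weights $\bar a_{ij}\ge0$, the opinions follow

$$\dot o_i=x_i-u_i+\sum_{j\ne i}\bar a_{ij}(s_{ij}o_j-o_i).\tag{2}$$

In the *cooperative model* [2], $s_{ij}=1$. In the *antagonistic model* [1], $s_{ij}=1$ if $o_i$ and $o_j$ are both negative or both nonnegative, and $s_{ij}=-1$ otherwise.

Solutions are absolutely continuous functions that satisfy the equations almost everywhere. Our arguments apply equally to Filippov solutions. The vector field does not point outward on the boundary of the state space, so solutions remain in it.

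### C. Problem Statements

A *plan* $(S,v)$ consists of a set $S\subseteq[n]$ of stubborn communities and opinions $v_i\in[-\frac12,\frac12]$ for $i\in S$. For $i\in S$, equation (2) is replaced by $o_i(t)=v_i$. The other communities are *free*.

**Definition 1.** A plan *eradicates* the epidemic if both of the following hold.

1. For every $\epsilon>0$ there is an $\eta>0$ such that every solution with $\|x(0)\|_\infty<\eta$ keeps $\|x(t)\|_\infty<\epsilon$, whatever the initial free opinions.
2. Every solution on $[0,\infty)$ has $x(t)\to0$.

We seek an eradicating plan with small $|S|$ or, given costs $c_i>0$, with small $c(S)=\sum_{i\in S}c_i$.

## III. Preliminaries

**Assumption 1.** We have $n\ge2$, $\beta_i\ge\beta_{\min}>0$, and $\delta_i\ge\delta_{\min}>0$. The matrix $A$ is nonnegative and irreducible, with zero diagonal. Inputs to algorithms are rational.

The contact network is *undirected* if $A=A^T$. The opinion network may always be directed. We often use the Perron–Frobenius facts that $\rho$ is entrywise monotone on nonnegative matrices, and that $\rho(M)=\|M\|=\lambda_{\max}(M)$ for symmetric nonnegative $M$.

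**Lemma 1** [15]. If $f$ is nonnegative, nondecreasing, and submodular, then $k$ greedy steps produce a set $T$ with $f(T)\ge(1-1/e)\max_{|T'|\le k}f(T')$.

**Lemma 2** [16]. Let $0<\eta\le1$, and let $Y_1,\dots,Y_m$ be symmetric $n\times n$ matrices with $\|Y_t\|\le K$. Let $X_t$ be $\exp(-\frac\eta K\sum_{s<t}Y_s)$ divided by its trace. Then

$$\lambda_{\min}\Big(\frac1m\sum_tY_t\Big)\ge\frac1m\sum_t\langle X_t,Y_t\rangle-K\Big(\eta+\frac{\ln n}{\eta m}\Big).$$

**Lemma 3.** Fix $\gamma\in(0,1)$. On instances of size $N$, it is NP-hard to approximate

1. minimum set cover within $(1-\gamma)\ln N$ [17];
2. the fewest true variables satisfying a monotone AND–OR–AND formula within $2^{(\log N)^{1-\gamma}}$ [18].

## IV. An Exact Condition for Eradication

Let $\bar k_i=\sum_{j\ne i}\bar a_{ij}$. Call a vector $w$ *harmonic off $S$* if

$$(1+\bar k_i)w_i=\sum_{j\ne i}\bar a_{ij}w_j\qquad\text{for all } i\notin S.\tag{3}$$

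Consider the random walk that moves from $i$ to $j$ with probability $\bar a_{ij}/(1+\bar k_i)$ and otherwise stops. Then (3) says that $w_i$ is the expected value of $w$ at the first visit to $S$, counted as zero if the walk stops first. In particular, the values on $S$ determine $w$ monotonically.

**Definition 2** [Reproduction Number of a Plan]. The *field* of $(S,v)$ is the vector $w$ that is harmonic off $S$ and satisfies, for $i\in S$,

$$w_i=\tfrac12+v_i\ \ \text{(cooperative)},\qquad w_i=\tfrac12-|v_i|\ \ \text{(antagonistic)}.$$

Let $u_i^\circ=\frac12+v_i$ on $S$ and $u_i^\circ=w_i$ off $S$. Put

$$q_i=\frac{B_i(u_i^\circ)}{D_i(u_i^\circ)},\qquad Q=\operatorname{diag}(q),\qquad R(S,v)=\rho(QA).$$

The empty plan has $u^\circ=0$, and we denote its reproduction number by $R_{\max}$, as in [1].

**Theorem 1.** *In either model, $(S,v)$ eradicates the epidemic if and only if $R(S,v)\le1$.*

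**Remark 1.** In the cooperative model, $v_i=\frac12$ is always best. In the antagonistic model, this choice gives $w=0$, so fully alarmed communities persuade nobody in the worst case. Thus the sufficient condition in [1, Corollary 5] is also necessary, apart from the case of equality. A neutral stubborn community persuades most, but protects itself only halfway.

From now on we assume $R_{\max}>1$, since otherwise no intervention is needed.

## V. Selection of Stubborn Communities

### A. A Supermodular Potential

The next result does not depend on a particular opinion model. Let $A$ be symmetric and nonnegative. Let $q_1(S),\dots,q_n(S)$ be positive, nonincreasing, supermodular set functions. Write $Q(S)=\operatorname{diag}(q_i(S))$, $R(S)=\rho(Q(S)A)$, and $R_{\max}=R(\emptyset)$.

Choose rational numbers $\bar z_i>0$ with $1\le q_i(\emptyset)\bar z_i^2\le2$. For $\tau>0$, define

$$\Psi_\tau(S)=\max_{0\le z\le\bar z}\ z^T\big(Q(S)AQ(S)-\tau Q(S)\big)z.\tag{4}$$

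**Theorem 2.** *Under these assumptions, the following statements hold.*

1. *$\Psi_\tau$ is nonnegative, nonincreasing, and supermodular.*
2. *$\Psi_\tau(S)=0$ if and only if $R(S)\le\tau$. Moreover,*
$$\frac{(R(S)-\tau)R(S)^2}{R_{\max}^2}\le\Psi_\tau(S)\le2nR_{\max}.$$
3. *Given $Q(S)$, a maximizer in (4) is obtained from one linear program.*

**Remark 2.** The reproduction number maximizes a quadratic form over an ellipsoid, and so sees only the worst hot spot. Maximizing over a box makes separate hot spots add up. The theorem also applies when $u_i^\circ$ is the probability that community $i$ adopts protection in the independent cascade or linear threshold model, since that probability is nondecreasing and submodular in the seed set [6].

### B. One Shared Opinion

Let $h_i(S)$ be the probability that the walk from $i$ visits $S$. We consider two settings.

- **(C)** The cooperative model with all $v_i=\frac12$. Here $u_i^\circ=h_i(S)$, and we put $\omega=1$.
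- **(A)** The antagonistic model with all $v_i$ equal to a given $v\in[0,\frac12]$. With $\omega=\frac12-v$, we have $u_i^\circ=\omega h_i(S)+(1-2\omega)\mathbf 1_{\{i\in S\}}$.

In both settings the field is $\omega h(S)$, and we write $R(S)$ for the reproduction number.

Given $\varepsilon\in(0,1)$, the *greedy algorithm* starts with $S=\emptyset$. While $R(S)>1$, it adds a community $j$ that maximizes

$$\frac{\Psi_{1-\varepsilon}(S)-\Psi_{1-\varepsilon}(S\cup\{j\})}{c_j}.$$

**Theorem 3.** *Consider (C) or (A) on an undirected contact network, and let $S^*$ be any set with $R(S^*)\le1-\varepsilon$. The greedy algorithm runs in polynomial time and returns an eradicating set $S$ with*

$$c(S)\le\Big(1+\ln\frac{2nR_{\max}^3}{\varepsilon}\Big)c(S^*).$$

By Remark 1, in the cooperative model this compares the output with every plan satisfying $R\le1-\varepsilon$, whatever its opinions. The ratio does not depend on the opinion weights, and depends on the rates only through $R_{\max}$.

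**Theorem 4.** *Consider (C), or (A) with a fixed rational $v\in[0,\frac12)$. Let $k$ be the least size of a set with $R(S)\le\frac12$, and fix $\gamma\in(0,1)$. Unless P = NP, no polynomial-time algorithm always returns an eradicating set of size at most*

1. *$(1-\gamma)k\ln n$ on undirected contact networks with $R_{\max}\le5$;*
2. *$2^{(\log n)^{1-\gamma}}k$ on directed contact networks with $R_{\max}\le4n$.*

Thus the leading constant in Theorem 3 is optimal, and the symmetry assumption cannot be dropped.

### C. Individual Opinions under Antagonism

A planner may ask some communities to be alarmed and others to stay moderate. The difficulty of assigning these roles depends on how far below the threshold the benchmark plan lies.

**Theorem 5.** *Fix a rational $\Lambda>1$. Consider the antagonistic model on undirected contact networks with $R_{\max}\le\Lambda$.*

1. *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. If some plan with $k$ stubborn communities has $R\le1/(100\Lambda)$, the algorithm returns an eradicating plan with at most $C\Lambda^4k\ln n$ stubborn communities.*
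2. *Let $\Lambda>100$ and $\gamma\in(0,\frac12)$. It is NP-hard to distinguish networks in which some plan with $|S|\le n^\gamma$ has $R\le100/\Lambda$ from networks in which every eradicating plan has $|S|\ge n^{1-\gamma}$.*

**Remark 3.** By Theorem 3, the networks in statement 2 admit the ratio $\ln n+O(1)$ when opinions are cooperative. The hardness is therefore caused by antagonism. All our hard instances have 0–1 contact matrices and strongly connected opinion networks, so they belong to the original model of [1].

The scale $1/\Lambda$ has a simple explanation. Shrinking a field to order $1/\Lambda$ keeps moderate communities from sustaining the epidemic among themselves, but weakens persuasion by a factor of order $\Lambda$. A benchmark with $R$ of order $1/\Lambda$ can absorb this loss. The constant $C$ is large, and we have not optimized it.

## VI. Example

Let both networks be the triangle with unit weights. Take $\beta_i=\beta_{\min}=\delta_{\min}=1$ and $\delta_i=9$, so that $R_{\max}=2$. For $S=\{1\}$ we have $h=(1,\frac12,\frac12)$, and $R$ is the positive root of $R(R-q_2)=2q_1q_2$.

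| Model | $v_1$ | $(q_1,q_2,q_3)$ | $R$ |
|---|---|---|---|
| Cooperative | $1/2$ | $(1/9,\,1/5,\,1/5)$ | $1/3$ |
| Antagonistic | $1/2$ | $(1/9,\,1,\,1)$ | $\approx1.19$ |
| Antagonistic | $0$ | $(1/5,\,1/3,\,1/3)$ | $\approx0.57$ |

Under antagonism, one neutral community eradicates this epidemic and one alarmed community does not.

## VII. Conclusion

On undirected contact networks, eradication through one shared opinion is a submodular cover problem. Against plans with a fixed margin and for bounded $R_{\max}$, greedy selection achieves the ratio $\ln n+O(1)$. With antagonism and individual opinions, a logarithmic ratio is possible against plans whose reproduction number is a small multiple of $1/R_{\max}$, and NP-hard against a large multiple.

Our guarantees do not compare with plans lying exactly at the threshold. Time-varying stubborn opinions, edge-dependent responses to opinion, and the exact constant in the transition also remain open.

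## Appendix

### Proof of Theorem 1

Let $y_i=u_i$ in the cooperative model and $y_i=\frac12-|o_i|$ in the antagonistic model. Then $y\le u$, and $y=w$ on $S$. Put

$$\mathcal L_i(y)=-y_i+\sum_{j\ne i}\bar a_{ij}(y_j-y_i),$$

so that $\mathcal L_i(w)=0$ for free $i$.

For free $i$, equation (2) gives $\dot y_i=x_i+\mathcal L_i(y)$ in the cooperative model. In the antagonistic model, it gives the same equation when $o_i<0$, and $\dot y_i=1-x_i+\mathcal L_i(y)$ when $o_i>0$. At almost every time with $o_i=0$, we have $\dot y_i=0\ge\mathcal L_i(y)$, since $y_i=\frac12$ is then maximal.

Thus $\dot y_i\ge\mathcal L_i(y)$ almost everywhere. The comparison principle for Metzler systems gives $y_i(t)\ge w_i-e^{-t}$, and hence

$$u_i(t)\ge u_i^\circ-e^{-t}\qquad\text{for all }i.\tag{5}$$

Suppose $R(S,v)\le1$. Dividing the entries of a left Perron vector of $QA$ by $D_i(u_i^\circ)$ gives a positive vector $\nu$ with

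$$\sum_i\nu_iB_i(u_i^\circ)a_{ij}\le\nu_jD_j(u_j^\circ)\qquad\text{for all }j.$$

Let $V=\nu^Tx$. By (1) and (5), there is a constant $K$, independent of the solution, such that

$$\dot V\le Ke^{-t}V-\sum_{i,j}\nu_iB_i(u_i^\circ)a_{ij}x_ix_j.$$

Hence $V(t)\le e^KV(0)$, which proves stability. Also, $x_ix_j$ is integrable on $[0,\infty)$ whenever $a_{ij}>0$.

Fix $j$, choose $i$ with $a_{ij}>0$, and suppose $x_j(t_0)\ge\epsilon$. On $[t_0,t_0+2]$ we have $x_j\ge\epsilon e^{-2\delta_j}$ and

$$\dot x_i\ge-\delta_ix_i+(1-x_i)\beta_{\min}a_{ij}\epsilon e^{-2\delta_j}.$$

So on $[t_0+1,t_0+2]$, the product $x_ix_j$ has a positive lower bound independent of $t_0$. By integrability, such times $t_0$ cannot be arbitrarily large. Thus $x(t)\to0$.

Now suppose $R(S,v)>1$. Let $u^\epsilon$ be $u^\circ$ with $\epsilon$ added to its free entries. By (3), the free entries of $w$ are below $1$ in the cooperative model and below $\frac12$ in the antagonistic model. Choose $\epsilon>0$ so that $u^\epsilon$ keeps these bounds and

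$$J=(1-\epsilon)\operatorname{diag}(B_i(u_i^\epsilon))A-\operatorname{diag}(D_i(u_i^\epsilon))$$

has a positive eigenvalue.

Start with $u(0)=u^\circ$ and an arbitrarily small positive $x(0)$. While $\|x\|_\infty\le\epsilon$, comparison in $\dot y_i=x_i+\mathcal L_i(y)$ gives $u\le u^\epsilon$. In particular, free antagonistic opinions stay negative, so no switching occurs. During this time $\dot x\ge Jx$. Therefore $\|x\|_\infty$ reaches $\epsilon$, and stability fails. ∎

### Proof of Theorem 2

*1)* The substitution $\xi=Q(S)z$ gives

$$\Psi_\tau(S)=\max\Big\{\xi^TA\xi-\tau\sum_i\frac{\xi_i^2}{q_i(S)}:\ 0\le\xi_i\le q_i(S)\bar z_i\Big\}.\tag{6}$$

The vector $\xi=0$ is feasible. Decreasing $q$ shrinks the box and lowers the objective. So $\Psi_\tau$ is nonnegative and nonincreasing.

Let $z$ and $z'$ be maximizers in (4) for $S$ and $T$. Put $\xi=Q(S)z$, $\xi'=Q(T)z'$, and

$$\xi_i^-=q_i(S\cup T)\min(z_i,z_i'),\qquad\xi^+=\xi+\xi'-\xi^-.$$

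Then $\xi^-$ is feasible in (6) for $S\cup T$, and $\xi^-\le\xi,\xi'$. Since $A$ is symmetric and nonnegative,

$$\xi^{+T}A\xi^++\xi^{-T}A\xi^--\xi^TA\xi-\xi'^TA\xi'=2(\xi-\xi^-)^TA(\xi'-\xi^-)\ge0.\tag{7}$$

Fix $i$ and assume, by symmetry, that $z_i\le z_i'$. Let $m=q_i(S)-q_i(S\cup T)\ge0$ and $m'=q_i(T)$. Then $\xi_i^+=mz_i+m'z_i'$. Supermodularity gives $m+m'\le q_i(S\cap T)$, so $\xi^+$ is feasible for $S\cap T$. By Cauchy–Schwarz,

$$(\xi_i^+)^2\le q_i(S\cap T)(mz_i^2+m'z_i'^2).$$

Consequently,

$$\frac{(\xi_i^+)^2}{q_i(S\cap T)}+\frac{(\xi_i^-)^2}{q_i(S\cup T)}\le\frac{\xi_i^2}{q_i(S)}+\frac{\xi_i'^2}{q_i(T)}.\tag{8}$$

Combining (6)–(8) proves supermodularity.

*2)* Write $Q=Q(S)$ and $R=R(S)=\|Q^{1/2}AQ^{1/2}\|$. The objective in (4) is at most $(R-\tau)z^TQz$, and $z^TQz\le2n$ on the box. This proves the upper bound, and shows that $\Psi_\tau(S)=0$ when $R\le\tau$.

Suppose $R>\tau$. Take a nonzero $z\ge0$ with $AQz=Rz$, scaled so that $z\le\bar z$ and $z_i=\bar z_i$ for some $i$. Its objective value is $(R-\tau)z^TQz$. By Cauchy–Schwarz,

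$$R^2\le q_i(\emptyset)(Rz_i)^2\le\Big(q_i(\emptyset)\sum_ja_{ij}^2q_j(\emptyset)\Big)z^TQz\le R_{\max}^2\,z^TQz.$$

The last step holds because the bracket is the squared length of a row of $Q(\emptyset)^{1/2}AQ(\emptyset)^{1/2}$. This proves the lower bound.

*3)* The polytope

$$\mathcal Z=\{0\le z\le\bar z:\ AQz\ge\tau z\}$$

contains $0$ and is closed under entrywise maxima. Maximizing $\sum_iz_i$ over it therefore yields its greatest element $z^*$.

Any maximizer $z$ in (4) belongs to $\mathcal Z$. Indeed, the $i$th inequality is trivial if $z_i=0$, and follows from first-order optimality otherwise. With $N=QAQ-\tau Q$, we have $Nz\ge0$, $Nz^*\ge0$, and $z\le z^*$. Hence

$$z^{*T}Nz^*-z^TNz=(z^*-z)^TN(z^*+z)\ge0,$$

so $z^*$ is a maximizer. ∎

### Proof of Theorem 3

The function $h_i(S)$ is the probability that a random set, the range of the walk, meets $S$. It is therefore nondecreasing and submodular, and so is $u_i^\circ$ in both settings.

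The derivative of $B_i/D_i$ is a nonpositive constant divided by $D_i^2$, so $B_i/D_i$ is nonincreasing and convex. Its composition $q_i(S)$ with $u_i^\circ$ is thus nonincreasing and supermodular, and Theorem 2 applies.

Write $\Psi=\Psi_{1-\varepsilon}$. Since $\Psi(S^*)=0$, every set $S$ satisfies

$$\sum_{j\in S^*}\big(\Psi(S)-\Psi(S\cup\{j\})\big)\ge\Psi(S)-\Psi(S\cup S^*)=\Psi(S).$$

Suppose the algorithm selects $j_1,\dots,j_m$, and let $\psi_t$ be the potential after $t$ steps. The greedy rule gives

$$c_{j_t}\le c(S^*)\frac{\psi_{t-1}-\psi_t}{\psi_{t-1}}.$$

For $t<m$ the fraction is at most $\ln(\psi_{t-1}/\psi_t)$, and for $t=m$ it is at most one. Before the last step we have $R>1$, so $\psi_{m-1}\ge\varepsilon/R_{\max}^2$. Also, $\psi_0\le2nR_{\max}$. Summing proves the cost bound.

The output eradicates the epidemic by Theorem 1. The algorithm solves $O(n^2)$ linear programs, and its stopping test is the rational matrix inequality $A\preceq Q(S)^{-1}$. ∎

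### A Construction for the Lower Bounds

Fix $\theta\in(0,\frac14]$. The $n$ communities are a *hub*, a set of *sources*, and a set of *followers*. Each follower $f$ listens to a nonempty set $U_f$ of sources. Put $\bar a_{fs}=1$ for $s\in U_f$, and give every other ordered pair of distinct communities the opinion weight $\theta/n$.

Let $\delta_{\min}=1$ and $\beta_{\min}=\theta^3/n$. The remaining rates are as follows.

- The hub has $\beta_i=\beta_{\min}$ and $\delta_i=1$.
- Sources have $\delta_i=1$ and, unless stated otherwise, $\beta_i=\beta_{\min}$.
- Followers have $\beta_i=4$ and $\delta_i=1+1/\theta$.

The hub has a contact edge to and from every other community. Further contact edges are specified below, and all have weight one. Every plan, in either model, has the following properties.

**(P1)** A free source has $w_s\le\theta$. This follows from (3) and $w\le1$.

**(P2)** If $f$ is free and $w_s\le\theta$ for all $s\in U_f$, then $q_f\ge\frac32$. Indeed, (3) gives $(1+|U_f|)w_f\le|U_f|\theta+\theta$, so $q_f\ge4(1-\theta)/2$.

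**(P3)** If $f$ is free and $w_s\ge\omega>0$ for some $s\in U_f$, then $q_f\le4\theta(|U_f|+2)/\omega$. Indeed, $w_f\ge\omega/(|U_f|+2)$ and $q_f\le4\theta/w_f$.

**(P4)** If all $\beta_i\le1/\theta$, the hub edges contribute a matrix of norm at most $\sqrt{n\beta_{\min}/\theta}=\theta$ to $Q^{1/2}AQ^{1/2}$.

### Proof of Theorem 4

*1)* Take a set cover instance with $m$ sets, and make each set a source. For each element, create two followers joined by an undirected contact edge. Both listen to the sets containing that element. Let $\theta=\omega/(16(m+2))$. By (P4), $R_{\max}\le4+\theta\le5$.

If $S$ is a cover, (P3) gives $q_f\le\frac14$ for every follower. Hence $R(S)\le\frac14+\theta\le\frac12$, and $k$ is at most the size of a minimum cover.

Conversely, let $S$ eradicate the epidemic. For every element, $S$ contains one of its followers or one of its sets. Otherwise (P1) and (P2) would give $R\ge\frac32$. Dropping the hub and replacing each follower by a set containing its element therefore produces a cover of size at most $|S|$. Since $n$ is at most a constant times the instance size, Lemma 3 completes the proof.

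*2)* Take a monotone formula that is an AND of OR gates, each of whose inputs is a conjunction of variables. By repeating inputs, assume that every OR gate has at least two. Make each variable a source.

For each input of each OR gate, create a layer with one follower for each variable of that input. This follower listens only to that variable. Order the layers of each gate cyclically, and add all directed contact edges from each layer to the next. Let $\theta=\omega(8n)^{-n}/12$, which has polynomially many bits. All $q_i$ are at most $4$, so $R_{\max}\le4n$.

Suppose the variables in $S$ satisfy the formula. By (P3), every gate has a whole layer with $q_f\le(8n)^{-n}$. The hub satisfies the same bound, so every directed cycle contains such a community. Every walk with $n$ steps contains a cycle. Each row sum of $(QA)^n$ is therefore at most $n^n4^n(8n)^{-n}=2^{-n}$, and $R(S)\le\frac12$.

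Conversely, take an eradicating set, drop the hub, and replace each follower by its variable. If the resulting assignment failed an OR gate, every layer of that gate would contain a free follower with a free source. These followers would form a cycle on which $q_f\ge\frac32$, contradicting $R\le1$. So the assignment satisfies the formula. Since $n$ is at most a constant times the formula size, Lemma 3 applies. ∎

### Proof of Theorem 5, Statement 1

We derive a sufficient matrix inequality that behaves well when plans are merged. We then satisfy any one linear consequence of it with $2k$ communities, and apply Lemma 2.

*Step 1: Normalization.* Replacing each $v_i$ by $|v_i|$ preserves the field and cannot increase $R$. So take $v\ge0$, and identify a plan with a pair $(S,w)$, where $w\in[0,\frac12]^n$ is harmonic off $S$. Then $u_i^\circ=1-w_i$ on $S$.

Let $Q_0$ be the matrix $Q$ of the empty plan, and put

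$$M=Q_0^{1/2}AQ_0^{1/2},\qquad P=QQ_0^{-1}=\operatorname{diag}(p_i).$$

Then $\|M\|\le\Lambda$ and $R=\|P^{1/2}MP^{1/2}\|$. With $b_i=\beta_{\min}/\beta_i$, $g_i=\delta_i/\delta_{\min}-1$, and $\sigma_i=1/(1+g_i)$, we have

$$p_i=\frac{1-u_i^\circ+b_iu_i^\circ}{1+g_iu_i^\circ}.$$

It follows that

$$\begin{aligned}\frac1{2(1+g_iw_i)}&\le p_i\le\frac1{1+g_iw_i}&&(i\notin S),\\ \sigma_i\max(b_i,w_i)&\le p_i\le2\sigma_i(b_i+w_i)&&(i\in S).\end{aligned}\tag{9}$$

Set $\kappa=1/100$, $\theta=1/(4\Lambda)$, and $H=\Lambda^2/\kappa^2$. For a plan with $w\le\theta$, define

$$\pi_i(S,w)=\begin{cases}\min\{H,\ 1+g_iw_i\},&i\notin S,\\ \min\{H,\ 1/(\sigma_ib_i)\},&i\in S.\end{cases}$$

We have $\pi_i\ge1$, and the value for $i\in S$ is at least every possible value for $i\notin S$. Put

$$\Pi=\operatorname{diag}(\pi_i),\qquad L=\operatorname{diag}(\sigma_iw_i),\qquad Y(S,w)=\Pi-4M-16MLM.$$

*Step 2: If $w\le\theta$ and $Y(S,w)\succeq0$, then $R\le1$.* The nonnegative symmetric matrix $\Pi^{-1/2}(4M+16MLM)\Pi^{-1/2}$ has norm at most one. By entrywise monotonicity, so do its two summands. Thus

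$$\|\Pi^{-1/2}M\Pi^{-1/2}\|\le\tfrac14,\qquad\|\Pi^{-1/2}ML^{1/2}\|\le\tfrac14.$$

Also, $\|L^{1/2}ML^{1/2}\|\le\theta\Lambda=\frac14$.

Let $E=[\Pi^{-1/2}\ \ L^{1/2}]$. By (9), $P\le2(\Pi^{-1}+L)=2EE^T$. Splitting $E^TME$ into its diagonal and off-diagonal blocks gives

$$R\le2\rho(EE^TM)=2\|E^TME\|\le2\big(\tfrac14+\tfrac14\big)=1.$$

*Step 3: The scaled benchmark.* Let $(S^*,w^0)$ have $|S^*|=k$ and $R\le\kappa/\Lambda$. In this step, $p_i$ refers to that plan. Put $w^*=2\theta w^0\le\theta$, $\pi_i^*=\pi_i(S^*,w^*)$, and $\Pi_*=\operatorname{diag}(\pi_i^*)$. Let $\hat w_i=w_i^*$ on $S^*$ and $\hat w_i=\theta$ elsewhere, and put $\hat L=\operatorname{diag}(\sigma_i\hat w_i)$.

The lower bounds in (9) give

$$\sigma_i\hat w_i\le2\theta p_i\ \text{ for all }i,\qquad 1/\pi_i^*\le p_i/\theta\ \text{ whenever }\pi_i^*<H.$$

Treating separately the entries that involve an index with $\pi_i^*=H$, we obtain the entrywise bounds

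$$\begin{aligned}\Pi_*^{-1/2}M\Pi_*^{-1/2}&\le\theta^{-1}P^{1/2}MP^{1/2}+H^{-1/2}M,\\ \Pi_*^{-1/2}M\hat L^{1/2}&\le\sqrt2\,P^{1/2}MP^{1/2}+(\theta/H)^{1/2}M.\end{aligned}$$

The right sides have norms at most $5\kappa$ and $2\kappa$. Hence

$$M\preceq5\kappa\,\Pi_*,\qquad M\hat LM\preceq4\kappa^2\,\Pi_*.\tag{10}$$

*Step 4: One linear constraint.* Given $X\succeq0$ with trace one, we find a plan with $|S|\le2k$, $w\le\theta$, and

$$\langle X,Y(S,w)\rangle\ge0.12.\tag{11}$$

Put $\mu_i=\sigma_i(MXM)_{ii}\ge0$ and $F(S,w)=\sum_iX_{ii}\pi_i(S,w)$. Then

$$\langle X,Y(S,w)\rangle=F(S,w)-16\mu^Tw-4\langle X,M\rangle.$$

Let $F^*=F(S^*,w^*)\ge1$. By (10), $\langle X,M\rangle\le5\kappa F^*$ and $\mu^T\hat w\le4\kappa^2F^*$. Let $Z$ consist of $k$ indices with the largest $\mu_i$. Since $w^*\le\hat w$ and $\sum_{i\notin Z}\mu_i\le\sum_{i\notin S^*}\mu_i$, we get

$$\mu^Tw^*\le4\kappa^2F^*,\qquad\theta\sum_{i\notin Z}\mu_i\le4\kappa^2F^*.\tag{12}$$

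We compute two candidates and keep the one with the larger *score* $F-16\mu^Tw$.

The first candidate has $S=Z$ and maximizes the score over all $w\in[0,\theta]^n$ that are harmonic off $Z$. This is a linear program. Let $w^Z$ be the field that agrees with $w^*$ on $Z$ and is harmonic off $Z$, and put $F_1=F(Z,w^Z)$. By (12), $\mu^Tw^Z\le8\kappa^2F^*$. The first score is therefore at least $F_1-128\kappa^2F^*$.

For the second candidate, let $h_i^Z(T)$ be the probability that the walk from $i$ visits $T\subseteq[n]\setminus Z$ before any visit to $Z$. Define

$$f(T)=F\big(Z\cup T,\ \theta h^Z(T)\big).$$

For $i\notin Z$, the corresponding $\pi_i$ equals $\min\{H,1+g_i\theta h_i^Z(T)\}$ plus a nonnegative constant times $\mathbf 1_{\{i\in T\}}$. For $i\in Z$ it is constant. Since $h_i^Z$ is nondecreasing and submodular, so is $f$.

Lemma 1 gives a set $T$ with $|T|\le k$ and $f(T)\ge F_2/2$, where $F_2=f(S^*\setminus Z)$. The second candidate is $(Z\cup T,\theta h^Z(T))$. Its field vanishes on $Z$, so by (12) its score is at least $F_2/2-64\kappa^2F^*$.

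To compare these candidates with the benchmark, note that

$$w^*\le w^Z+\theta h^Z(S^*\setminus Z).$$

Indeed, this holds on $Z\cup S^*$, and both sides are harmonic off that set. For $i\notin Z\cup S^*$, the function $t\mapsto\min\{H,1+g_it\}$ is nondecreasing and subadditive. For $i\in Z\cup S^*$, the value $\pi_i$ appearing in $F_2$ is already maximal. Therefore $F^*\le F_1+F_2$, and $\max(F_1,F_2/2)\ge F^*/3$. The better candidate satisfies

$$\langle X,Y\rangle\ge\big(\tfrac13-128\kappa^2-20\kappa\big)F^*\ge0.12,$$

which proves (11).

*Step 5: Merging.* Every plan with $w\le\theta$ has $\|Y\|\le H+8\Lambda\le K$, where $K=2H$. Take $\eta=1/(20K)$ and $m=\lceil400K^2\ln n\rceil$. For $t=1,\dots,m$, apply Step 4 to the matrix $X_t$ of Lemma 2. This gives a plan $(S_t,w_t)$, and we set $Y_t=Y(S_t,w_t)$. Lemma 2 yields

$$\frac1m\sum_tY_t\succeq0.02\,I.$$

Let $S=\bigcup_tS_t$ and $w=\frac1m\sum_tw_t$. Then $w\le\theta$ is harmonic off $S$, so $(S,w)$ is a plan. Moreover,

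$$\pi_i(S,w)\ge\frac1m\sum_t\pi_i(S_t,w_t),$$

by maximality for $i\in S$ and by concavity for $i\notin S$. Since $L$ is linear in $w$, we get $Y(S,w)\succeq0$. By Step 2 and Theorem 1, the plan eradicates the epidemic. Its size is at most $2km=O(\Lambda^4k\ln n)$.

Step 4 uses $X$ and $M$ only through the numbers $X_{ii}$ and $\mu_i$, which enter linearly with coefficients bounded by $H$. Nonnegative rational approximations with error $1/\operatorname{poly}(n,\Lambda)$ therefore lose less than the spare $0.02$, and can be computed in polynomial time. Finally, since $k$ is unknown, we try every $k\in[n]$ and return the smallest output with $R\le1$. ∎

### Proof of Theorem 5, Statement 2

Take a 3-SAT formula with $p$ variables and $m$ clauses, and use the construction above with $\theta=2/\Lambda$. The sources are the $2p$ literals, now with $\beta_s=1/\theta$. Join complementary literals by an undirected contact edge.

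For each clause, create $N$ pairs of followers. Each pair is joined by an undirected contact edge, and all these followers listen to the literals of the clause. Then $n=1+2p+2mN$. Choose $N$ polynomially large so that $2p\le n^\gamma$ and $N\ge n^{1-\gamma}$. Away from the hub the contact graph is a matching, so (P4) gives $R_{\max}\le1/\theta+\theta\le\Lambda$.

Suppose the formula is satisfiable. Make every literal stubborn, with opinion $0$ if it is true and $\frac12$ if it is false. Every follower listens to a source with $w_s=\frac12$, so $q_f\le40\theta$ by (P3). Every edge between literals has an endpoint with $q_s=\beta_{\min}$, so its entry in $Q^{1/2}AQ^{1/2}$ is at most $\sqrt{\beta_{\min}/\theta}\le\theta$. With (P4),

$$R\le41\theta\le100/\Lambda.$$

Suppose the formula is unsatisfiable, and consider any eradicating plan. Let $T$ be the set of literals with $w_s>\theta$. By (P1), each $s\in T$ is stubborn. Hence $1-u_s^\circ=\frac12-v_s\ge w_s$, and $q_s\ge w_s/\theta>1$. Since $R\le1$, the set $T$ contains no complementary pair.

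Some clause therefore has no literal in $T$. If both followers in one of its pairs were free, (P2) would give $R\ge\frac32$. So each of its $N$ pairs contains a stubborn community, and $|S|\ge N\ge n^{1-\gamma}$. ∎
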